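# What a logical AND of gradients learns

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND-mask updates a weight only when the gradients in a mini-batch agree on its sign. It was proposed as a way to learn invariances and avoid memorization, but the predictor it converges to has not been known. We determine this predictor on every dataset, for linear readouts of binary features of any width under the exponential loss. The mask performs preconditioned SGD on a *tilted* loss, and its limit need not fit separable data. Three consequences follow. With $n$ shortcut features, the mask can reduce the number of environments needed from order $n$ to order $\log n$, but it can also reject an invariant solution that averaging finds. On random labels it has a sharp storage capacity, which we compute and which generalizes Cover's constant $2$. Under label noise below an explicit threshold, it attains the Bayes risk after infinite training, without a penalty, in a model that can interpolate every sample.

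## 1 Introduction

Here are twelve examples with four features, each written as label times input:

$$9\times(\tfrac13,\,1,\,1,\,1),\qquad(\tfrac13,\,1,-1,-1),\qquad(\tfrac13,-1,\,1,-1),\qquad(\tfrac13,-1,-1,\,1).$$

The first feature is weak but always right. The other three are strong and usually right. A linear classifier trained by SGD on the exponential loss converges in direction to $(1,0,0,0)$, the invariant solution.

Now draw two examples per step, and update only the weights on whose gradient sign they agree. This is the AND-mask of Parascandolo et al. (2021). The first weight always passes the test and the others sometimes fail, so one expects an even stronger preference for the first feature. Yet the weights converge in direction to $(2,1,1,1)$, and the last three examples stay misclassified. *What is the mask optimizing?*

Parascandolo et al. derived the mask as a practical substitute for the geometric mean of gradients. They showed experimentally that it avoids shortcuts, hinders the fitting of random labels, and resists label noise. Their theory shows that the masked gradient becomes small, and that a single step on independent random gradients is exponentially short. It leaves open where training ends up.

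We answer this question for linear readouts (Theorem 1), and then analyse a model of each of the three experiments. Much of the behaviour depends on one number $\lambda$, determined by the batch size and the agreement threshold.

- **Shortcuts.** The mask needs exponentially fewer environments than averaging when shortcuts are centred. It can fail on almost all of its training data when they are skewed (Theorem 2).
- **Random labels.** The mask memorizes up to exactly $\alpha_c(\lambda)$ labels per weight. This capacity falls only like $1/(2\log\lambda)$ (Theorem 3).
- **Label noise.** With localized features, infinite training gives excess risk at most $1/\lambda$ for every decreasing loss. With the exponential loss and noise everywhere, it attains the Bayes risk $R^*$ if $\lambda(1-2R^*)>1$ (Theorem 4).

> **The example, explained.** The nine typical examples are soon fitted and their gradients become negligible, but they still cast nine of the twelve votes. On each of the last three weights, one atypical example pushes up and finds an agreeing partner with probability $5/6$. Two push down, and each finds a partner with probability $1/6$. The weight therefore rises, although the average gradient would lower it. Fitted examples keep their vote.

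## 2 What the AND-mask optimizes

We are given $d$ examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$. Except in Section 3.1, each example is its own environment. Its loss is $\mathcal L_i(\theta)=\ell(y_if_\theta(x_i))$, where $\ell$ is differentiable and $\ell'<0$. The pooled loss is $\mathcal L=\frac1d\sum_i\mathcal L_i$.

**The algorithm.** Fix a batch size $b$ and a threshold $\tau\in[0,1]$. Each step draws $i_1,\dots,i_b$ uniformly with replacement and sets

$$\theta_{t+1}=\theta_t-\eta_t\,m\odot\frac1b\sum_{l=1}^b\nabla\mathcal L_{i_l}(\theta_t),\qquad m_j=\mathbb 1\Big[\Big|\sum_{l=1}^b\operatorname{sign}\partial_j\mathcal L_{i_l}(\theta_t)\Big|\ge\tau b\Big].$$

The case $\tau=0$ is ordinary SGD.

### 2.1 The expected step

For $\mu\in[-1,1]$, let $\varepsilon_2,\dots,\varepsilon_b$ be independent signs of mean $\mu$. Define

$$q_\pm(\mu)=\Pr\big(|\pm1+\varepsilon_2+\dots+\varepsilon_b|\ge\tau b\big),\qquad D=\frac{q_++q_-}2,\qquad\kappa=\frac{q_+-q_-}{q_++q_-}.$$

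We call $D$ the *pass rate* and $\kappa$ the *tilt*. Both are smooth. The function $D$ is even with $2^{1-b}\le D\le1$, and $\kappa$ is odd with $|\kappa|\le1$. Put $q=D(0)$ and $\lambda=\kappa'(0)$.

**Proposition 1.** *Take any differentiable model and write $g_i=-\nabla\mathcal L_i(\theta)$. Let $j$ be a coordinate in which no $g_{ij}$ vanishes, and let $\mu_j=\frac1d\sum_i\operatorname{sign}g_{ij}$. The expected step in this coordinate is*

$$\eta_t\,D(\mu_j)\,\frac1d\sum_i\big(g_{ij}+\kappa(\mu_j)\,|g_{ij}|\big).$$

*Moreover, if $S$ is a sum of $b$ independent uniform signs, then*

$$\lambda=\tfrac1b\,\mathbb E\big[S^2\,\big|\,|S|\ge\tau b\big]-1.$$

In particular $\lambda\ge\tau^2b-1$, unanimity gives $\lambda=b-1$, and $\lambda>0$ unless the mask is always open. The proofs for this section are in Appendix A.

### 2.2 The limit as a tilted margin problem

Let $f_\theta(x)=\langle\theta,\phi_x\rangle$, with bounded and nonzero features. The weights lie in $\mathbb R^n$. We also allow infinite width: the weights then lie in a separable space $L^2(\pi)$, where $\pi$ is a distribution over hidden units and each unit is a coordinate. The features are *binary* if the vector of absolute values $|\phi_x|=|\phi|$ does not depend on $x$. An example is any frozen network whose last hidden layer has sign activations.

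Write $s_i=y_i\phi_{x_i}$. The vector of votes $\mu=\frac1d\sum_i\operatorname{sign}s_i$ does not depend on $\theta$. From now on $D$ and $\kappa$ also denote the vectors $D(\mu)$ and $\kappa(\mu)$, and products of vectors are elementwise. Define

$$C=\operatorname{conv}\{s_i+\kappa|s_i|:\ 1\le i\le d\},\qquad\|v\|_D^2=\langle v,Dv\rangle.$$

**Step sizes.** The loss may tend to zero or to infinity, so we use normalized steps, as do Ji and Telgarsky (2021):

$$\hat\eta_t=\eta_t\cdot\frac1d\sum_i|\ell'(\langle\theta_t,s_i\rangle)|,\qquad A_T=\sum_{t<T}\hat\eta_t .$$

We assume that $\hat\eta_t\in(0,1]$ is determined by the past, that $\hat\eta_t\to0$, and that $A_T\to\infty$. One choice is $\hat\eta_t=(t+1)^{-1/2}$.

**Theorem 1.** *For every dataset, initialization, batch size and threshold, the following hold almost surely.*

*(a) For every loss and all features, $\operatorname{dist}(\theta_T/A_T,\,DC)\to0$.*

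*(b) Let the features be binary and $\ell(z)=e^{-z}$. The expected step is exactly $-\hat\eta_tD\nabla F(\theta_t)$, where*

$$F(\theta)=\log\mathcal L(\theta)-\langle\kappa|\phi|,\theta\rangle .$$

*Moreover $\theta_T/A_T\to\theta^*=Dv^*$, where $v^*$ minimizes $\|\cdot\|_D$ on $C$. Equivalently, $\theta^*$ is the unique maximizer of*

$$\min_i\langle\theta,s_i\rangle+\langle\kappa|\phi|,\theta\rangle-\tfrac12\langle\theta,\theta/D\rangle.\tag{1}$$

For $\tau=0$ we have $D=1$ and $\kappa=0$, and (1) gives the maximum-margin direction on separable data. The mask changes the problem in two ways. The pass rate makes contested weights expensive, which is the intended effect. The tilt rewards siding with the majority, even at the cost of a negative margin.

In the opening example, $D=\frac12$ and $\kappa=\mu=(1,\frac23,\frac23,\frac23)$. Hence $v^*=(\frac23,\frac13,\frac13,\frac13)$, as claimed.

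### 2.3 The mask and the geometric mean

For $\pm1$ features, $-\langle\mu,\theta\rangle$ is the logarithm of the geometric mean GM of the losses $\mathcal L_i$. Write AM for their arithmetic mean. Since $\kappa(\mu)=\lambda\mu+O(|\mu|^3)$, to first order in the votes

$$F=\log\big(\mathrm{AM}\cdot\mathrm{GM}^\lambda\big).$$

This is exact for $b=2$, $\tau=1$. At a given pooled loss, this objective prefers *unequal* losses across environments.

The geometric mean of gradients, which the mask was meant to imitate, behaves differently.

**Proposition 2.** *Take $\pm1$ features and the exponential loss. Replace the masked average by the signed elementwise geometric mean of the $b$ gradients, set to zero where their signs differ. Normalize steps by $\hat\eta_t=\eta_t(\frac1d\sum_i\mathcal L_i^{1/b})^b$. On every separable dataset, all margins tend to $+\infty$ almost surely.*

The geometric mean thus fits every dataset that SGD fits. The lasting protection found below comes from counting signs regardless of magnitudes.

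## 3 Three tasks

We use the exponential loss unless stated otherwise. The proofs are in Appendix B.

### 3.1 Shortcuts

We follow the synthetic task of Parascandolo et al. All $d$ environments share a finite set of mechanism examples. Their signed feature vectors $\psi_i$ are arbitrary real vectors of norm at most $1$, with maximum margin $\gamma>0$. A small $\gamma$ models a mechanism that is hard to learn. Environment $e$ appends the shortcut $y\,s_e$, where $s_e\in\{\pm1\}^n$. With $\theta=(w,u)$,

$$\mathcal L_e(w,u)=\operatorname{avg}_i e^{-\langle w,\psi_i\rangle}\cdot e^{-\langle u,s_e\rangle}.$$

A batch consists of $b$ environments, each casting one vote, and $\hat\eta_t=\eta_t\mathcal L(\theta_t)$.

**Theorem 2.** *Almost surely $\theta_T/A_T\to(w^*,u^*)$. Here $w^*$ is the minimum-norm point of $\operatorname{conv}\{\psi_i\}$, and $u^*$ is the limit in Theorem 1(b) for the vectors $s_e$.*

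*(a) Let the $s_e$ be independent and uniform. Take $\tau=1$, $b\ge2+4\log(n/\gamma^2)$ and $d\ge8\log(2n/\delta)$. With probability at least $1-\delta$, the limit makes no error in any environment $s\in\{\pm1\}^n$.*

*(b) With the same shortcuts, take $\tau=0$ and $d\le\alpha n$, where $\alpha<2$. There is $\gamma_0(\alpha)>0$ such that, for $\gamma\le\gamma_0$, the limit has expected error at least $3/32$ in a fresh environment, with probability tending to one as $n\to\infty$.*

*(c) For every mask with $\lambda>0$ and every $\zeta>0$, there is an instance on which averaging has the invariant limit $(w^*,0)$, while the limit of the mask misclassifies at least a fraction $1-\zeta$ of the training data.*

Part (a) is due to the pass rate, and part (c) to the tilt. Over finite horizons, the protection against centred shortcuts extends to all architectures.

**Proposition 3.** *Let $f(x_M,x_S)=\Psi_\vartheta(x_M,Ux_S)$ be any network, trained with any loss, where $U\in\mathbb R^{k\times n}$ starts with i.i.d. centred Gaussian entries. Let $x_S=y\,s_e$ in environment $e$, with i.i.d. standard Gaussian $s_e$. Assume that $U_0$, the shortcuts and all remaining randomness are independent. Train all weights by gradient steps masked across all $d\le\tau^4n/400$ environments, and multiply $U$ by $1-\beta$ after each step. Then $U_t=(1-\beta)^tU_0$ for all $t\le T$, with probability at least*

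$$1-2knTe^{-\tau^2d/4}-2e^{-\tau^4n/800}.$$

### 3.2 Random labels

Let the inputs be uniform on $\{\pm1\}^n$, with independent random labels and $\phi_x=x$. The classical capacity of a linear classifier is two labels per weight (Cover, 1965; Gardner, 1988). For a standard Gaussian $G$, define $a_\lambda$ and $\alpha_c$ by

$$a_\lambda=\lambda\,\mathbb E(G-a_\lambda)_+,\qquad\alpha_c(\lambda)=\frac1{\mathbb E\max(G,a_\lambda)^2}.\tag{2}$$

**Theorem 3.** *Fix a mask with $\lambda>0$, and let $d/n\to\alpha\in(0,2)$. With probability tending to one:*

*(a) if $\alpha<\alpha_c(\lambda)$, then $\theta^*$ gives every example a positive margin;*

*(b) if $\alpha>\alpha_c(\lambda)$, then $\theta^*$ gives a negative margin to at least $cd$ examples, where $c=c(\alpha,b,\tau)>0$.*

*The function $\alpha_c$ is decreasing, $\alpha_c(0)=2$, and $\alpha_c(\lambda)\sim1/(2\log\lambda)$ as $\lambda\to\infty$.*

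At a fixed positive threshold, the mask passes random gradients with probability exponentially small in $b$. Its capacity falls only logarithmically in $b$. For $b=80$, the batch size of the original experiments, (2) gives the following rounded values.

| $\tau$ | $\lambda$ | Labels memorized per weight |
|---|---|---|
| 0 | 0 | 2 |
| 0.2 | 3.5 | 1.37 |
| 1 | 79 | 0.36 |

### 3.3 Label noise

When the labels contain a signal, the votes record it, and the tilt keeps it in the predictor for all time.

**Proposition 4.** *Take any $\pm1$ features of any width, and i.i.d. examples with $0<\Pr(y=1\mid x)<1$ almost surely. Evaluate $D$ and $\kappa$ at the population votes $\mu=\mathbb E[y\phi_x]$. As $d\to\infty$, the limit $\theta^*$ converges almost surely to the maximizer $\theta^\infty$ of*

$$\langle\kappa,\theta\rangle-\operatorname*{ess\,sup}_x|f_\theta(x)|-\tfrac12\langle\theta,\theta/D\rangle.$$

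For averaging, $\kappa=0$ and this maximizer is zero. For the mask it can be an optimal classifier. We show this with the random binning features of Rahimi and Recht (2007), at infinite width. A hidden unit is a uniformly shifted grid of side $h$ in $\mathbb R^r$, with an independent uniform sign in each cell. It outputs the sign of the cell containing $x$. The kernel

$$\langle\phi_x,\phi_{x'}\rangle=\prod_{l=1}^r\big(1-|x_l-x'_l|/h\big)_+$$

is strictly positive definite, since its Fourier transform is positive almost everywhere. By Theorem 1 and Proposition 2, averaging and the geometric mean therefore fit every label of every sample with distinct inputs.

**Theorem 4.** *Let $\lambda>0$, let $x$ have a bounded density, and let $R^*$ be the Bayes risk. Take first $T\to\infty$, then $d\to\infty$, then $h\to0$. The two inner limits are almost sure.*

*(a) For every loss with $\ell'<0$, including the logistic loss, the iterated upper limit of the test error is at most $R^*+1/\lambda$.*

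*(b) Let $\ell(z)=e^{-z}$, and suppose that $\Pr(y=1\mid x)\notin\{0,\frac12,1\}$ almost surely. If*

$$\lambda\,(1-2R^*)>1,\tag{3}$$

*then the test error and the training error both tend to $R^*$.*

The proof identifies the learned function. Let $g(x)$ be $\mathbb E[y\mid x]$ times the density of $x$. After rescaling, $f_{\theta^\infty}$ tends to

$$\bar g=\operatorname{sign}(g)\min(\lambda|g|,c),\qquad\text{where }\int(\lambda|g|-c)_+\,dx=1.$$

The tilt contributes $\lambda g$, whose total mass is $\lambda(1-2R^*)$. The gradients of the mislabelled examples remove one unit of mass from its peaks. Condition (3) says that some mass remains. If (3) fails, the rescaled function tends to zero, and we make no further claim about its sign. For $b=80$ and $\tau=0.2$, condition (3) allows Bayes risks up to about $0.357$.

## 4 Related Work

*Gradient agreement.* The AND-mask is due to Parascandolo et al. (2021). Chatterjee (2020) and Zielinski et al. (2020) reduce memorization by winsorizing gradients or taking medians. Shahtalebi et al. (2021) describe dead zones of the mask, and Aubin et al. (2021) test it on linear problems. To our knowledge, its limit, capacity and consistency had not been determined.

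*Implicit bias.* Gradient descent and SGD maximize the margin on separable data (Soudry et al., 2018; Nacson et al., 2019). Mini-batching can change the bias of sign-based and adaptive methods (Baek et al., 2025; Li et al., 2026). Once the tilted loss is identified, our convergence proof is a stochastic version of the primal-dual reasoning of Ji and Telgarsky (2021).

*Capacity.* Gaussian comparison has been used to compute perceptron capacities (Stojnic, 2013). We use it through the universality theorem of Oymak and Tropp (2018). On random labels the tilt acts as a Hebbian term, and $1/(2\log\lambda)$ parallels the capacity $n/(2\log n)$ of Hebb's rule (McEliece et al., 1987).

*Label noise.* Van Rooyen et al. (2015) showed that maximizing the mean margin is robust to symmetric noise. The mask adds such a term implicitly.

*Environments.* Invariant risk minimization (Arjovsky et al., 2019) can need linearly many environments (Rosenfeld et al., 2021). Chen et al. (2022) obtain a logarithmic number by feature matching in a different model. Proposition 3 uses rotational symmetry, which Ng (2004) used to prove lower bounds.

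## 5 Conclusions

With mini-batches, a test of sign agreement both slows contested weights and pushes weights toward the majority vote. The push limits the storage of random labels and protects against label noise at infinite time. It also treats a correctly labelled minority as noise, which is how the mask can lose an invariant solution.

The exact limit is proved for fixed binary features and the exponential loss. Outside this setting we have the weaker conclusions of Propositions 1 and 3 and Theorems 1(a) and 4(a). Finding the limit when features are learned, so that the votes change during training, remains open.

## A Appendix to Section 2

### A.1 Proof of Proposition 1

The polynomials $q_\pm$ satisfy $q_-(\mu)=q_+(-\mu)$ and $q_\pm(\mu)\ge(\frac{1\pm\mu}2)^{b-1}$. Together with convexity, this gives the stated properties of $D$ and $\kappa$.

By exchangeability, the expected step is $\eta_t\mathbb E[m_jg_{i_1j}]$. Given $i_1=i$, the other $b-1$ signs are independent with mean $\mu_j$. The mask is therefore open with probability $D(\mu_j)(1+\kappa(\mu_j)\operatorname{sign}g_{ij})$. Multiplying by $g_{ij}$ and averaging over $i$ gives the first formula.

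The same computation for a sum $S$ of $b$ independent signs of mean $\mu$ gives

$$\tfrac1b\,\mathbb E_\mu\big[S\,\mathbb 1_{|S|\ge\tau b}\big]=D(\mu)\,(\mu+\kappa(\mu)).$$

The law of the signs has density $\prod_l(1+\mu\varepsilon_l)$ with respect to the uniform law. Differentiating at $0$ gives $\frac1b\mathbb E_0[S^2\mathbb 1_{|S|\ge\tau b}]=q(1+\lambda)$. Finally, $q=\Pr_0(|S|\ge\tau b)$. ∎

### A.2 Proof of Theorem 1

We use two standard facts. First, if $v^*$ is the minimum-norm point of a closed convex set in a Hilbert space, then every $v$ in the set satisfies

$$\langle v^*,v-v^*\rangle\ge0,\qquad\|v-v^*\|^2\le\langle v,v-v^*\rangle\le\|v\|^2-\|v^*\|^2.\tag{4}$$

Second, bounded martingale differences $\xi_t$ in a Hilbert space satisfy

$$\sum_{t<T}\hat\eta_t\xi_t=o(A_T)\quad\text{almost surely.}\tag{5}$$

Indeed,

$$\sum_t\frac{\hat\eta_t^2}{(1+A_{t+1})^2}\le\sum_t\Big(\frac1{1+A_t}-\frac1{1+A_{t+1}}\Big)\le1.$$

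So the martingale $\sum_t\hat\eta_t\xi_t/(1+A_{t+1})$ is bounded in $L^2$ and converges. Kronecker's lemma gives (5).

**(a)** Let $p_t$ be the probability vector with $p_{t,i}\propto|\ell'(\langle\theta_t,s_i\rangle)|$. Each step has norm at most $\hat\eta_t\,d\max_i\|s_i\|$. By Proposition 1,

$$\theta_{t+1}=\theta_t+\hat\eta_t(Dv_t+\xi_t),\qquad v_t=\sum_ip_{t,i}(s_i+\kappa|s_i|)\in C,$$

with bounded martingale differences $\xi_t$. By (5),

$$\theta_T=\sum_{t<T}\hat\eta_tDv_t+o(A_T).\tag{6}$$

The claim follows because $C$ is convex.

**(b)** Put $\tilde s_i=s_i+\kappa|\phi|$. The shift is the same for all $i$, so

$$F(\theta)=\log\frac1d\sum_ie^{-\langle\theta,\tilde s_i\rangle},\qquad-\nabla F(\theta_t)=v_t.$$

This proves the statement about the expected step. The Hessian of $F$ is a covariance of the $\tilde s_i$, and is bounded. Hence

$$F(\theta_{t+1})\le F(\theta_t)-\hat\eta_t\|v_t\|_D^2-\hat\eta_t\langle v_t,\xi_t\rangle+O(\hat\eta_t^2).$$

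Summing, and using (5) and $\hat\eta_t\to0$, we get

$$F(\theta_T)\le-\sum_{t<T}\hat\eta_t\|v_t\|_D^2+o(A_T).$$

Since $v^*\in C$, we also have $F(\theta)\ge-\langle\theta,v^*\rangle-\log d$. By (6),

$$F(\theta_T)\ge-\sum_{t<T}\hat\eta_t\langle Dv_t,v^*\rangle-o(A_T).$$

Comparing the two bounds and applying (4) in the $D$ inner product gives

$$\sum_{t<T}\hat\eta_t\|v_t-v^*\|_D^2\le\sum_{t<T}\hat\eta_t\langle Dv_t,v_t-v^*\rangle\le o(A_T).$$

Jensen's inequality and (6) now yield $\theta_T/A_T\to Dv^*$.

Finally, the objective (1) equals $\min_{v\in C}\langle\theta,v\rangle-\frac12\langle\theta,\theta/D\rangle$. It is at most

$$\langle\theta,v^*\rangle-\tfrac12\langle\theta,\theta/D\rangle\le\tfrac12\|v^*\|_D^2.$$

The last inequality is strict unless $\theta=Dv^*$. At that point, (4) shows that the objective attains the bound. ∎

### A.3 Proof of Proposition 2

Let $F_b(\theta)=b\log\sum_ie^{-\langle\theta,s_i\rangle/b}$. Then $v=-\nabla F_b(\theta_t)$ equals $\sum_ip_is_i$ with $p_i\propto\mathcal L_i^{1/b}$. Separability gives $\|v\|\ge\gamma$, where $\gamma>0$ is the maximum margin.

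Each coordinate of the step is at most $\hat\eta_td^b$ in absolute value. The $b$ draws are independent, so the expected step in coordinate $j$ is

$$\hat\eta_t\Big[\Big(\frac{1+v_j}2\Big)^b-\Big(\frac{1-v_j}2\Big)^b\Big].$$

By the binomial theorem, its product with $v_j$ is at least $\hat\eta_t\,b\,2^{1-b}v_j^2$. The descent argument of A.2 gives

$$F_b(\theta_T)\le-b\,2^{1-b}\gamma^2A_T+o(A_T).$$

Every margin is at least $-F_b(\theta_T)$. ∎

## B Appendix to Section 3

We begin with Theorem 3, since one of its estimates is needed for Theorem 2.

### B.1 Proof of Theorem 3

Let $X$ be the $n\times d$ matrix with columns $s_i$. Its entries are independent uniform signs. We use the following form of Theorem II of Oymak and Tropp (2018).

> Let $d/n\to\alpha\in(0,\infty)$, and let $\mathcal T_d$ be a nonempty closed subset of the unit ball of $\mathbb R^d$. Put $W_d=\mathbb E\min_{t\in\mathcal T_d}(\sqrt n\|t\|-\sum_iG_it_i)$, with independent standard Gaussians $G_i$. If $\liminf W_d/\sqrt n>0$, then $\min_{t\in\mathcal T_d}\|Xt\|\ge W_d-o_P(\sqrt n)$. If in addition $\mathcal T_d$ is convex, then $\min_{t\in\mathcal T_d}\|Xt\|=W_d+o_P(\sqrt n)$.

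For the nonnegative unit vectors, $W_d\ge\sqrt n-\sqrt{d/2}$. Put $c_0=\frac12(1-\sqrt{\alpha/2})$. With probability tending to one,

$$\|Xt\|\ge c_0\sqrt n\,\|t\|\quad\text{for all }t\ge0.\tag{7}$$

**Step 1: linearizing the mask.** We have $\|\mu\|^2\to1/\alpha$ in probability, and Hoeffding's inequality gives $\max_j|\mu_j|=O_P(\sqrt{\log n/n})$. Since $D$ is even and $\kappa$ is odd,

$$\max_j|D_j-q|=o_P(1),\qquad\|\kappa-\lambda\mu\|=o_P(1).$$

For $l>0$, let $v(l)$ be the minimum-norm point of $l\mu+\operatorname{conv}\{s_i\}$. Put $\Gamma_n(l)=\|v(l)\|\le(1+l)\|\mu\|$.

The point $v^*-\kappa+\lambda\mu$ lies in $\lambda\mu+\operatorname{conv}\{s_i\}$. By the minimality of $v^*$ and the last display, its norm is at most $\Gamma_n(\lambda)+o_P(1)$. So (4) gives $\|v^*-v(\lambda)\|=o_P(1)$.

The function $\Phi_n=\frac12\Gamma_n^2$ is half the squared distance from $-l\mu$ to a convex set. It is therefore convex and differentiable, with $\Phi_n'(l)=\langle\mu,v(l)\rangle$. By (4), the smallest margin is

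$$\min_i\langle\theta^*,s_i\rangle=\langle Dv^*,v^*-\kappa\rangle=q\big(2\Phi_n(\lambda)-\lambda\Phi_n'(\lambda)\big)+o_P(1).\tag{8}$$

**Step 2: a scalar problem.** For $l>0$ and $k\in\mathbb R$, let $a>0$ be the unique solution of $a=l\,\mathbb E(G+k-a)_+$. Put $Z=\max(G+k,a)$.

By the implicit function theorem, $a$ is smooth in $(k,l)$ and increasing in $k$. The quantity $\mathbb EZ^2$ has positive derivative in $k$, and runs from $0$ to $\infty$. So there is a unique smooth $k(l)$ with $\mathbb EZ^2=1/\alpha$. Write $Z_l$ for the corresponding variable.

At $k=0$ and $l=\lambda$ we have $\mathbb EZ^2=1/\alpha_c(\lambda)$. Thus $k(\lambda)$ has the sign of $\alpha_c(\lambda)-\alpha$.

**Step 3: the limit of $\Gamma_n$.** We have $\Gamma_n(l)=\min\|XY\|/d$, over vectors $Y$ with $Y_i\ge l$ and $\operatorname{avg}Y=1+l$. By (7) and the bound $\Gamma_n(l)\le(1+l)\|\mu\|$, the minimizers satisfy $\operatorname{avg}Y^2\le\rho^2$ with probability tending to one, for a large constant $\rho$.

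Add this constraint, and consider the convex set of vectors $Y/(\rho\sqrt d)$. The quoted theorem gives

$$\Gamma_n(l)=\mathbb E\min_Y\Big[\sqrt{n/d}\,(\operatorname{avg}Y^2)^{1/2}-\operatorname{avg}(GY)\Big]+o_P(1).\tag{9}$$

The minimum in (9) is bounded in absolute value by $\rho(\sqrt{n/d}+(\operatorname{avg}G^2)^{1/2})$, so it is uniformly integrable. It is at least $\alpha^{-1/2}-2^{-1/2}-o_P(1)$, because $Y\ge0$ and $\operatorname{avg}Y^2\ge1$. This verifies the hypothesis on $W_d$.

For a lower bound, fix any $l'>0$. Take $(k,a)$ from Step 2 at $l'$, and put $Z_i=\max(G_i+k,a)$. Then $\operatorname{avg}Z^2\to1/\alpha$ and $Z_i-G_i\ge k$. By Cauchy–Schwarz, the bracket in (9) is, up to a uniform $o_P(1)$, at least

$$\operatorname{avg}\big((Z-G)(Y-l)\big)+l\operatorname{avg}(Z-G)\ \ge\ k(l')+l\,\mathbb EZ_{l'}-o_P(1).$$

For $l'=l$, take $Y_i=l+(Z_i-a)/\operatorname{avg}(Z-a)$. Since $\operatorname{avg}(Z-a)\to a/l$, the vector $Y-(l/a)Z$ tends to zero in mean square. Thus $Y$ is feasible for large $\rho$, and Cauchy–Schwarz is asymptotically tight. The second inequality is also tight, because $Y_i>l$ only when $Z_i-G_i=k$. Therefore, in probability,

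$$\Gamma_n(l)\to\Gamma(l):=k(l)+l\,\mathbb EZ_l>0,$$

and $\Gamma(l)\ge k(l')+l\,\mathbb EZ_{l'}$ for all $l,l'>0$.

**Step 4: the sign of the margin.** The line $l\mapsto k(\lambda)+l\,\mathbb EZ_\lambda$ supports the smooth function $\Gamma$ at $\lambda$. Hence $\Gamma(\lambda)-\lambda\Gamma'(\lambda)=k(\lambda)$.

The convex functions $\Phi_n$ converge pointwise in probability to $\frac12\Gamma^2$. Bounding derivatives by difference quotients gives $\Phi_n'(\lambda)\to\Gamma(\lambda)\Gamma'(\lambda)$. By (8),

$$\min_i\langle\theta^*,s_i\rangle\to q\,\Gamma(\lambda)\,k(\lambda)$$

in probability. This has the sign of $\alpha_c(\lambda)-\alpha$, which proves (a).

For (b), write $v^*=\kappa+Xp$ with $p$ a probability vector. By (4), every example in the support of $p$ has the smallest margin. With probability tending to one, $\|Xp\|$ is bounded by a constant, so (7) gives $\|p\|^2=O(1/n)$. The support has size at least $\|p\|^{-2}=\Omega(d)$.

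**Step 5: the function $\alpha_c$.** The number $a_\lambda$ increases from $0$ to $\infty$ with $\lambda$. Hence $\alpha_c$ decreases from $1/\mathbb EG_+^2=2$. Since $\log\mathbb E(G-a)_+\sim-a^2/2$, equation (2) gives $a_\lambda^2\sim2\log\lambda$. Also $\mathbb E\max(G,a)^2=a^2+o(1)$ as $a\to\infty$. ∎

### B.2 Proof of Theorem 2

The gradients $\nabla_w\mathcal L_e$ are positive multiples of one vector, so the mask does not alter them. Proposition 1 applies to the $u$ coordinates. The expected step is therefore $-\hat\eta_t\operatorname{diag}(I,D)\nabla F$, where

$$F(\theta)=\log\operatorname{avg}_{i,e}\exp\big(-\langle\theta,(\psi_i,\,s_e+\kappa)\rangle\big).$$

The steps are $O(\hat\eta_t)$, so the proof in A.2 applies. The convex hull of the vectors $(\psi_i,s_e+\kappa)$ is a product, which gives the stated limit. Since $\|w^*\|=\gamma$, we have $\gamma^2\le\langle w^*,\psi_i\rangle\le\gamma$.

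**(a)** By Hoeffding's inequality, all $|\mu_j|\le\frac12$ with probability at least $1-2ne^{-d/8}\ge1-\delta$. We have $u_j^*\in[-q_-(\mu_j),q_+(\mu_j)]$, and $q_\pm(\mu)=(\frac{1\pm\mu}2)^{b-1}$ for $\tau=1$. So for every $s\in\{\pm1\}^n$,

$$|\langle u^*,s\rangle|\le n(3/4)^{b-1}<\gamma^2.$$

**(b)** Add independent columns until there are $\lfloor\alpha n\rfloor$, and apply (7). Since $u^*=Xp$ for a probability vector $p$, we get $\|u^*\|\ge c_0/\sqrt\alpha=:2\gamma_0$.

For a uniform $s$ we have $\mathbb E\langle u^*,s\rangle^4\le3\|u^*\|^4$. The Paley–Zygmund inequality and symmetry give $\langle u^*,s\rangle<-\|u^*\|/2$ with probability at least $3/32$. In that case every margin is negative.

**(c)** Decrease $\zeta$ so that it is rational and $\kappa(\zeta)>0$. Use a single mechanism feature $\psi=\gamma$ and an odd $n$. Give a fraction $\zeta$ of the environments the shortcut $\mathbf 1=(1,\dots,1)$. Divide the rest equally among the $n$ cyclic shifts of a sign vector with sum $-1$.

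The shifts average to $-\mathbf 1/n$. Hence $0\in\operatorname{conv}\{s_e\}$, and averaging gives $u^*=0$.

For the mask, all votes equal $\mu_0=\zeta-(1-\zeta)/n$. Choose $n$ so large that $\kappa(\mu_0)>1/n$. Every point of $\operatorname{conv}\{s_e\}$ has mean coordinate at least $-1/n$, so

$$u^*=D(\mu_0)\,\big(\kappa(\mu_0)-1/n\big)\,\mathbf 1.$$

Each shifted environment has margin $\gamma^2-D(\mu_0)(\kappa(\mu_0)-1/n)$. This is negative for small $\gamma$. ∎

### B.3 Proof of Proposition 3

Let $X$ have columns $s_e$. Consider the *frozen run*, in which the masked gradient of $U$ is replaced by zero. The true run agrees with it until the mask first opens on an entry of $U$. It suffices to bound the probability of such an opening in the frozen run.

In that run $\nabla_U\mathcal L_e=c_{e,t}s_e^\top$, where $c_{e,t}\in\mathbb R^k$ depends on $(U_0,X)$ only through $U_0X$. Replace $(U_0,X)$ by $(U_0O^\top,OX)$, with $O$ an independent uniform orthogonal matrix. This preserves the joint law and all the $c_{e,t}$. Condition on everything except $O$. Each row of $OX$ then has the same law of signs as $\mathcal N(0,X^\top X)$.

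With probability at least $1-2e^{-z^2/2}$, all singular values of $X$ lie within $\sqrt d+z$ of $\sqrt n$ (Davidson and Szarek, 2001). Taking $z=\tau^2\sqrt n/20$ gives

$$\frac{\sigma_{\max}}{\sigma_{\min}}\le\frac{1+\tau^2/10}{1-\tau^2/10}\le e^{\tau^2/4}.$$

The density of $\mathcal N(0,X^\top X)$ is then at most $e^{\tau^2d/4}$ times that of $\mathcal N(0,\sigma_{\max}^2I)$. Under the latter law the signs are independent and uniform, so a given entry of the mask opens with probability at most $2e^{-\tau^2d/2}$. A union bound over the $knT$ entries and steps finishes the proof. ∎

### B.4 Proof of Proposition 4

Use a subscript $d$ for empirical quantities. Let $K$ be the closed convex hull of the support of the law of $y\phi_x$. Almost surely, the sets $K_d=\operatorname{conv}\{s_1,\dots,s_d\}$ increase to a dense subset of $K$. Also $\mu_d\to\mu$ in norm, by the strong law of large numbers in Hilbert space.

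Elements of $K$ are bounded by $1$ in each coordinate, and $D$ and $\kappa$ are Lipschitz functions. Hence

$$\sup_{w\in K}\Big|\,\|\kappa_d+w\|_{D_d}^2-\|\kappa+w\|_D^2\,\Big|\to0.$$

So $w_d=v_d^*-\kappa_d$ is a minimizing sequence for $\|\kappa+w\|_D$ on $K$. By (4), $\kappa+w_d$ converges to the point $v^\infty$ of least $D$-norm in $\kappa+K$. It follows that $\theta_d^*\to\theta^\infty=Dv^\infty$.

Both labels are possible at almost every $x$, so $\inf_{w\in K}\langle\theta,w\rangle=-\operatorname{ess\,sup}|f_\theta|$. The variational form follows as in A.2. ∎

### B.5 Proof of Theorem 4

**Two estimates.** Let $V=h^r$ be the volume of a cell. Constants in $O(\cdot)$ depend only on the mask and the bound on the density. Write $z$ for the shift of the grid and $\varepsilon_Q$ for the sign of cell $Q$.

For a signed measure $\nu$, let $P_z\nu$ be the function equal to $\nu(Q)/V$ on each cell $Q$. We identify $g$ with $g\,dx$. On functions, $P_z$ is a contraction of $L^1$ and of $L^2$. Approximating $g$ by continuous compactly supported functions shows that $P_zg\to g$ in both norms as $h\to0$, uniformly in $z$.

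Fix $z$ and put $g_Q=\int_Qg$. Then $\mu=\sum_Q\varepsilon_Qg_Q$, with $\sum_Q|g_Q|\le1$ and $|g_Q|=O(V)$. So $\mathbb E_\varepsilon\mu^2=O(V)$ and $\mathbb E_\varepsilon\mu^4=O(V^2)$. The function $N=D\kappa$ is an odd polynomial with $N'(0)=q\lambda$. For $Q\ne Q'$,

$$\begin{aligned}\mathbb E_\varepsilon D(\mu)&=q+O(V),\\ \mathbb E_\varepsilon[N(\mu)\varepsilon_Q]&=g_Q\,(q\lambda+O(V)),\\ \mathbb E_\varepsilon[D(\mu)\varepsilon_Q\varepsilon_{Q'}]&=O(|g_Q||g_{Q'}|).\end{aligned}\tag{10}$$

The first line holds because $D$ is even. For the second, average over $\varepsilon_Q$ first, apply the mean value theorem, and use that $N'$ is even. For the third, averaging over $\varepsilon_Q$ and $\varepsilon_{Q'}$ gives a second difference of $D$.

Let $\nu$ have total variation at most $1$. Put

$$w_\nu=\int\phi_x\,d\nu(x)=\sum_Q\varepsilon_Q\nu(Q),\qquad f_\nu(x)=\langle D(\kappa+w_\nu),\phi_x\rangle.$$

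By (10),

$$\mathbb E_\varepsilon[(N+Dw_\nu)\varepsilon_Q]=q\big(\lambda g_Q+\nu(Q)\big)+O(V)\big(|g_Q|+|\nu(Q)|\big).$$

Averaging over $z$ gives the first estimate:

$$\Big\|\frac{f_\nu}{qV}-\mathbb E_zP_z(\lambda g+\nu)\Big\|_{L^1}=O(V).\tag{11}$$

Next, $D\kappa^2=q\lambda^2\mu^2+O(\mu^4)$. Expanding the square and using (10),

$$\mathbb E_\varepsilon[D(\kappa+w_\nu)^2]=q\sum_Q(\lambda g_Q+\nu(Q))^2+O(V)\sum_Q\nu(Q)^2+O(V^2).$$

Since $\sum_Q\nu(Q)^2\le2\sum_Q(\lambda g_Q+\nu(Q))^2+O(V)$, we obtain the second estimate:

$$\frac{\|\kappa+w_\nu\|_D^2}{qV}=(1+O(V))\,\mathbb E_z\|P_z(\lambda g+\nu)\|_{L^2}^2+O(V).\tag{12}$$

Both estimates are uniform in $\nu$.

**(a)** Fix $h$ and $\delta>0$. Every point of the empirical set $DC$ has the form $D_d(\kappa_d+w_\nu)$, with $\nu=\sum_ip_iy_i\delta_{x_i}$ and $p$ a probability vector. Since $\mu_d\to\mu$, its distance from $D(\kappa+w_\nu)$ tends to zero, uniformly in $\nu$. Also $\|\phi_x\|=1$, so closeness of weights implies uniform closeness of functions.

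Theorem 1(a) and (11) now show that, for large $d$ and then large $T$,

$$\frac{f_{\theta_T}}{qVA_T}=\lambda g+\chi+e,\qquad\|\chi\|_{L^1}\le1+o_h(1),\qquad\|e\|_\infty\le\delta.$$

Here $o_h(1)$ is deterministic and vanishes as $h\to0$. On the set $E=\{gf_{\theta_T}\le0\}$ we have $\lambda|g|\le|\chi|+\min(\delta,\lambda|g|)$. The excess risk is at most

$$\int_E|g|\le\frac1\lambda\Big(1+o_h(1)+\int\min(\delta,\lambda|g|)\Big).$$

Let $\delta\to0$ by dominated convergence, and then $h\to0$.

**(b)** Let $c\ge0$ be the smallest number with $\int(\lambda|g|-c)_+\le1$, and put $\bar g=\operatorname{sign}(g)\min(\lambda|g|,c)$. Since $\int|g|=1-2R^*$, we have $c>0$ exactly when (3) holds. In either case,

$$\int(\lambda g-\bar g)\,\bar g=c.\tag{13}$$

The map $x\mapsto\phi_x$ is continuous and both labels are possible. So the set $K$ of B.4 is the closure of the vectors $w_\nu$, where $\nu$ has total variation at most $1$ and is carried by the support of $x$. The measure $(\bar g-\lambda g)\,dx$ is one of these.

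Choose such a measure $\nu_h$ with $\|\kappa+w_{\nu_h}-v^\infty\|\le V^2$, and put $H_z=P_z(\lambda g+\nu_h)$. The minimality of $v^\infty$ and (12) give

$$\mathbb E_z\|H_z\|_{L^2}^2\le\|\bar g\|_{L^2}^2+o_h(1).$$

On the other hand, $\|P_z\nu_h\|_{L^1}\le1$ and $|\bar g|\le c$. By (13),

$$\int H_z\,\bar g\ \ge\ \lambda\int g\bar g-c-o_h(1)=\|\bar g\|_{L^2}^2-o_h(1).$$

Together these give $\mathbb E_z\|H_z-\bar g\|_{L^2}^2\to0$. By Jensen's inequality, (11) and the choice of $\nu_h$,

$$f_{\theta^\infty}/(qV)\to\bar g\quad\text{in measure as }h\to0.$$

Under (3), $\bar g$ has the sign of $g$, which is nonzero almost surely. Hence $\Pr(gf_{\theta^\infty}\le0)\to0$.

Finally, fix $h$ and $\delta>0$. By Theorem 1(b) and Proposition 4, for large $d$ and then large $T$, the classifier $\operatorname{sign}f_{\theta_T}$ agrees with the Bayes rule on the set $\{\operatorname{sign}(g)f_{\theta^\infty}>\delta\}$. The empirical mass of the complement converges to its probability. That probability vanishes as $\delta\to0$ and then $h\to0$. The Bayes rule has test error $R^*$, and its training error tends to $R^*$. The same therefore holds in the limit for $f_{\theta_T}$. ∎
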